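# WHEN IS THE AVERAGED KIEFER–WOLFOWITZ PROCEDURE EXACTLY MINIMAX? A DICHOTOMY IN ONE DIMENSION AT HIGH CONFIDENCE LEVELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimizer of a strongly convex function on the real line is to be located from $n$ sequentially chosen observations with Gaussian errors. The function has a bounded Taylor remainder of order $p>2$ at its minimizer, and a procedure is judged by the worst-case probability that its error exceeds $cn^{-(p-1)/(2p)}$. Dippon and Renz asked which algorithm and which gradient estimate make this probability smallest. For $2<p\le3$ and all sufficiently large $c$ we determine the limit of the minimax probability over all sequential procedures. It is attained by the averaged Kiefer–Wolfowitz recursion with central differences and a constant span, and it is not attained with the customary decreasing spans. For $p>3$ and every $c>0$, no averaged constant-span recursion with a gradient estimate of Fabian's type is minimax: a data-dependent span does strictly better.

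**Key words.** stochastic approximation, Kiefer–Wolfowitz procedure, averaging, gradient estimation, sequential design, exact minimax risk

**AMS subject classifications.** Primary, 62L20; Secondary, 62C20, 62L05

## 1. Introduction.

The method of Kiefer and Wolfowitz [11] approaches the minimizer $\vartheta$ of a regression function $f$ by the steps

$$X_{i+1}=X_i-a_iY_i, \tag{1.1}$$

where $Y_i$ is a difference quotient of noisy values of $f$. For functions of smoothness $p$, the gradient estimates of Fabian [8] give errors of order $\psi_n=n^{-(p-1)/(2p)}$ after $n$ observations. By results of Chen [3] and of Polyak and Tsybakov [15], this order cannot be improved.

Many algorithms share this order, and their limit distributions at a fixed $f$ do not single out a best one. Indeed, Dippon and Renz [4] gave a gradient estimate without asymptotic bias, for which the asymptotic mean squared error tends to zero as the span constant grows. They went on to ask [4, section 5] which algorithm, combined with which gradient estimate, minimizes

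$$\sup_f P_f\big[\,|\vartheta_n-\vartheta(f)|>c\psi_n\big] \tag{1.2}$$

for regression functions on $\mathbb R$.

We study this question for Gaussian errors and strongly convex functions whose Taylor remainder at $\vartheta$ is at most $L|t|^p$. (The boundedness conditions on $f$ are not specified in [4].) The answer changes at $p=3$.

Let $2<p\le3$, which includes the classical case $p=3$, and let $c$ be sufficiently large. Then the infimum of (1.2) over *all* sequential designs and *all* estimators converges to

$$\min_{x>0}\big\{\Phi(x^p-\bar cx)+\Phi(-x^p-\bar cx)\big\}, \tag{1.3}$$

where $\bar c$ is $c$ in standard units. This value is attained by the arithmetic mean of (1.1), run with ordinary central differences and a span that is constant during the run (Theorem 3.2). The decreasing spans used in [4] lose a positive amount, whatever gains and weights are chosen (section 5).

For $p>3$ one might expect the same statement with the best design of Fabian's type. This is false for every $c>0$. A few observations far from $\vartheta$ can be used to adjust the later spans so that (1.2) becomes strictly smaller (Theorem 4.1).

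Averaging goes back to Ruppert [16] and Polyak (see [14]). Designs for difference quotients were optimized by Fabian [9] and by Erickson, Fabian, and Mařík [7]. The work closest to ours is that of Lam, Li, and Zhang [12] on estimating a derivative under squared loss with design points fixed in advance. They show that central differences are minimax among linear estimators, and within a constant factor of the best nonlinear estimator. Li, Lam, and Peng [13] compare randomized, weighted, and pilot-tuned difference schemes. Recent lower bounds for arbitrary sequential procedures [19], [20] give the dependence on $n$ and on the dimension up to constant factors.

Taylor classes were studied by Sacks and Ylvisaker [18]. Expressions like (1.3) describe the best *affine* confidence intervals of fixed length; see Donoho [5] and Armstrong and Kolesár [1]. That theory bounds the possible gain of nonlinear estimators but does not exclude it, and in related problems a gain does occur (Sacks and Strawderman [17]). Theorem 3.2 shows that here neither nonlinearity nor feedback gains anything.

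The main work is the lower bound in Lemma 7.1. A two-point argument accounts for only one of the two tails in (1.3). To obtain both, the prior must be spread over many values of $\vartheta$, and then observations with large spans become very informative. We mask them by independent random perturbations on all dyadic scales, and show that what can be learned on these scales is worth less than it costs.

## 2. Notations.

Throughout, $p>2$ is real and $k=p-1$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letter $C$ denotes positive constants that may change from line to line.

A *procedure* with $n$ observations chooses points $t_1,\dots,t_n\in\mathbb R$, observes $f(t_i)+\epsilon_i$, and returns an estimate $\vartheta_n$. Each choice may depend measurably on the earlier observations and on an independent randomization. The procedure may use $n$, $c$, and all constants of the model. Its *risk* $r_n$ is (1.2), with the supremum over the class $\mathcal F$ defined below. The infimum of $r_n$ over all procedures is $r_n^*$.

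## 3. An averaged Kiefer–Wolfowitz procedure with constant span.

Fix $L,\sigma>0$ and $0<\lambda<\Lambda$. The class $\mathcal F$ consists of the functions with the following two properties.

(A) $f\in C^2(\mathbb R)$, $\lambda\le f''\le\Lambda$, and the minimizer $\vartheta$ lies in $[-1,1]$.

(B) There is a polynomial $P$ of degree less than $p$, with coefficients bounded in modulus by $\Lambda$, such that
$$|f(\vartheta+t)-f(\vartheta)-P(t)|\le L|t|^p\qquad(|t|\le1).$$

For the errors we assume:

(C) The $\epsilon_i$ are independent and $N(0,\sigma^2)$-distributed.

Put $\bar c=\lambda cL^{-1/p}\sigma^{-k/p}$ and, for $K>0$,

$$V(K,x)=\Phi(Kx^p-\bar cx)+\Phi(-Kx^p-\bar cx),\qquad V(K)=\min_{x>0}V(K,x).$$

Differentiation shows that the minimum is attained exactly at the root of

$$\bar c=pKx^k\tanh(K\bar cx^{p+1}). \tag{3.1}$$

The right-hand side increases strictly in $x$, so the root is unique and depends continuously on $\bar c$. The value $V(K)$ increases with $K$.

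A *design* is a finite set of distinct nodes $u_j>0$ with weights $v_j\ne0$ such that $\sum_jv_ju_j^i=\delta_{1i}$ for all odd positive integers $i<p$. Let

$$\|v\|=\sum_j|v_j|,\qquad K(u,v)=\|v\|^k\sum_j|v_j|u_j^p.$$

Hölder's inequality gives $K(u,v)\ge1$. For $p\le3$ the central difference $u_1=v_1=1$ is a design with $K=1$.

Given a design and $x>0$, define

$$h=x\|v\|(\sigma/L)^{1/p}n^{-1/(2p)},\qquad s_n=\frac{\sigma\|v\|}{h\sqrt n}. \tag{3.2}$$

Run (1.1) for $N=\lfloor n/2\rfloor$ steps with $X_1=0$ and $a_i=ai^{-\alpha}$. At each step draw an index $j$ with probability $|v_j|/\|v\|$, in the spirit of [15], and use

$$Y_i=\frac{\|v\|\operatorname{sgn}v_j}{2h}\big\{f(X_i+hu_j)+\epsilon_{2i-1}-f(X_i-hu_j)-\epsilon_{2i}\big\}. \tag{3.3}$$

The estimate is $\bar X=N^{-1}\sum_{i=1}^NX_i$.

**PROPOSITION 3.1.** *Let $p>2$, $c,x,a>0$, and $\alpha\in(1/2+1/p,1)$. Assume (C), or merely that the errors are i.i.d. with mean $0$ and variance $\sigma^2$. Then the risk of $\bar X$ converges to $V(K(u,v),x)$.*

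**THEOREM 3.2.** *Let $2<p\le3$ and assume (C). There is a number $c_0(p)$ such that the following holds whenever $\bar c\ge c_0(p)$. Let $x$ solve (3.1) with $K=1$, and let $h$ be given by (3.2) with $\|v\|=1$.*

(a) *We have*
$$\lim_{n\to\infty}r_n^*=V(1)=\Phi(x^p-\bar cx)+\Phi(-x^p-\bar cx).$$
*The limit is attained by the procedure of Proposition 3.1 with central differences of span $h$.*

(b) *Let $0<\varepsilon<1$, and call an observation point $t$ misplaced if $\big||t-\vartheta|-h\big|>\varepsilon h$. Suppose that for all large $n$ and every $f\in\mathcal F$ the expected number of misplaced points of a procedure is at least $\varepsilon n$. Then $\liminf r_n>V(1)$.*

**REMARK 3.3.** A prescribed error probability $V(1)$ determines $\bar c$ and $x$. The procedure then depends on neither $\lambda$ nor $\Lambda$, and it is optimal for all $\lambda$ at once, with $c$ proportional to $1/\lambda$. As in [4], no bound on the curvature has to be known.

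## 4. A procedure with a data-dependent span.

Let $p>3$. The infimum $K_p$ of $K(u,v)$ over all designs is attained (section 6). Hence $V(K_p)$ is the smallest limiting risk available in Proposition 3.1. Fix a minimizing design, the root $x$ of (3.1), and $h,s_n$ as in (3.2). Let $l\ge3$ be the largest odd integer below $p$, and put

$$B=K_px^p,\qquad H=\bar cx,\qquad \ell(\mu)=\log\sinh(H\mu)-\mu^2/2.$$

The procedure starts with a pilot phase. It computes $\vartheta_0=\bar X$ from $\lfloor n/\log n\rfloor$ observations. It then takes this many observations at each of the points $\vartheta_0$ and $\vartheta_0\pm n^{-1/8}$. Let $\hat A$ be the resulting second difference quotient, truncated to $[\lambda,\Lambda]$. There remain $n'\sim n$ observations.

A *batch* of size $\tau$ and scale $t$ takes $\lfloor\tau n'|v_j|/(2\|v\|)\rfloor$ observations at each of the points $\vartheta_0\pm thu_j$. With $d_j$ denoting half the difference of the two sample means, it returns

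$$T=\frac1{ths_n}\sum_jv_jd_j,\qquad S=\frac1{t^lhs_n}\sum_jv_ju_j^2d_j.$$

The numbers
$$C_1=Lh^ks_n^{-1}\sum_j|v_j|u_j^{p+2},\qquad C_2=\Big(\sum_j|v_j|u_j^4/\|v\|\Big)^{1/2}$$
do not depend on $n$. For a large constant $M$ let

$$\tau_0=\Big(\frac{C_2}{4C_1}\Big)^2M^{-2p},\qquad R^2=\frac{2C_2^2}{1-\tau_0}+16C_1^2M^{2(p-l)},\qquad \varepsilon=\frac{\sum_j|v_j|u_j^2}{\|v\|(1-\tau_0)R}.$$

With a small constant $\eta>0$, three batches are taken:

- Batch 0 has size $\tau_0$ and scale $M$.
- Batch 1 has size $(1-\tau_0)/2$ and scale $1$. Put $D=(S_1-S_0)/R$.
- Batch 2 has size $(1-\tau_0)/2$ and scale $1+\xi$, where $\xi=-\eta\varepsilon^2\cos D$.

The estimate is

$$\vartheta_n=\vartheta_0-\frac{s_n}{\hat A}\Big(\frac{T_1+T_2}2+\gamma\Big),\qquad \gamma=\tfrac12\eta\varepsilon^3\ell''(B)\sin D. \tag{4.1}$$

Trigonometric corrections of an estimator are familiar from the bounded normal mean problem (Bickel [2]). Here the leading correction is applied to the span, and $\gamma$ only removes a side effect of it.

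**THEOREM 4.1.** *Let $p>3$ and $c>0$, and assume (C). For suitable $\eta$ and $M$ the risk of (4.1) satisfies $\limsup r_n<V(K_p)$. Consequently no procedure of Proposition 3.1 is asymptotically minimax.*

## 5. Comparison of procedures and further comments.

*Decreasing spans.* In the setting of Theorem 3.2, consider a procedure whose observations include pairs $X_i\pm c_i$, $i\le N$, where $c_i=c_1i^{-1/(2p)}$ and $N$ is proportional to $n$. If neither point of a pair is misplaced, then $c_i/h$ is within $\varepsilon$ of $0$ or of $1$. For small $\varepsilon$ this fails for at least half of the indices $i\in[N/2,N]$, wherever the $X_i$ lie. By Theorem 3.2(b) the procedure is not minimax. This applies to the basic, the Newton-type, and the weighted averaging algorithms of [4], with or without asymptotic bias. No other way of processing their observations can repair the loss.

*The role of $p=3$.* The proof of Theorem 4.1 shows that the information from batch 0 is worth an amount of order $\varepsilon^4$. Its price is $\tau_0\asymp\varepsilon^{2p/(p-l)}$. The exponent is at least $5$ when $p>3$. For $2<p\le3$ we have $l=1$, and the exponent is less than $4$.

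*Moderate thresholds.* For $2<p\le3$ and every $c>0$, the usual two-point method gives, with $b=(\bar c/p)^{p/k}$,

$$\Phi(-kb)\le\liminf r_n^*\le\limsup r_n^*\le V(1)\le\Phi(-kb)+\Phi(-(p+1)b). \tag{5.1}$$

For $p=3$ and a lower bound of $0.05$, the upper bound is about $0.0505$.

*What remains open.* The constant $c_0(p)$ produced by our proof is large, and we do not know whether Theorem 3.2 holds for all $c$. The minimax value for $p>3$ is not determined here. Condition (B) is imposed at $\vartheta$ only, and we claim no exact value for uniform Hölder classes or for several variables.

## 6. Proofs.

*Proof of Proposition* 3.1. All bounds are uniform over $\mathcal F$. Put $A=f''(\vartheta)$ and $U_i=X_i-\vartheta$. Write the conditional mean of $Y_i$ given the past as $m(U_i)=AU_i+b(U_i)$. Condition (B) and (3.2) give

$$|b(0)|\le Lh^k\sum_j|v_j|u_j^p=Kx^ps_n,\qquad \lambda c\psi_n=\bar cxs_n. \tag{6.1}$$

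Since $f''$ is bounded, $m(U)=f'(\vartheta+U)+O(h)$ for all $U$. For $U=O(h)$ we use (B) instead. Applied to $P$, the design yields exactly $P'(U)=AU+O(U^2)$. At distance $O(h)$ from $\vartheta$, the remainder in (B) is $O(h^p)$ and has a bounded second derivative. A difference quotient with increment $h^{p/2}$ therefore shows that its first derivative is $O(h^{p/2})$ there. Treating $|U|\le Ch$ and $|U|>Ch$ separately, with $C$ large, we obtain for all $U$ and large $n$

$$Um(U)\ge\tfrac\lambda2U^2-Ch^{2k},\qquad |b(U)-b(0)|\le C\big(h^{p/2-1}|U|+U^2/h\big). \tag{6.2}$$

The conditional second moment of $Y_i$ is at most $C(U_i^2+h^{-2})$, and $h^{2k}\le Ca_ih^{-2}$. Hence

$$EU_{i+1}^2\le(1-\lambda a_i+Ca_i^2)EU_i^2+Ca_i^2h^{-2}.$$

As $a_i-a_{i+1}=o(a_i^2)$, induction gives $EU_i^2\le Ca_ih^{-2}$.

Following [14], write

$$A(\bar X-\vartheta)=-b(0)+\frac1N\sum Y_i-\frac1N\sum\big(b(U_i)-b(0)\big)-\frac1N\sum\big(Y_i-m(U_i)\big).$$

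Since $Y_i=(U_i-U_{i+1})/a_i$, summation by parts bounds the first average in $L^1$ by $Cn^{\alpha/2-1}/h=o(s_n)$. By (6.2) the second is $O(s_nn^{(1/2+1/p-\alpha)/2})=o(s_n)$ in $L^1$. In the third, the martingale caused by the random index contributes a variance of at most $CN^{-2}\sum(EU_i^2+h^2)=o(s_n^2)$. What is left is an i.i.d. average that does not depend on $f$. Divided by $s_n$, it is asymptotically standard normal.

Thus the error probability is $P[\,|b(0)+s_nG|>Ac\psi_n]+o(1)$ with $G\sim N(0,1)$. By (6.1) this is at most $V(K,x)+o(1)$.

For the converse take $f(t)=\lambda't^2/2+h^p\rho(t/h)$ with $\lambda<\lambda'<\Lambda$. Here $\rho$ is smooth and odd, has compact support not containing $0$, and satisfies $|\rho(t)|\le L|t|^p$ and $\rho(u_j)=Lu_j^p\operatorname{sgn}v_j$. For large $n$ we have $f\in\mathcal F$, and the bias bound in (6.1) is attained. Let $\lambda'\downarrow\lambda$. ∎

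*Proof of Theorem* 3.2. The upper bound is Proposition 3.1. For the lower bound fix $\lambda'\in(\lambda,\Lambda)$ and $L'\in(0,L)$, and define $\bar c',x',h'$ from these constants. Put $B=x'^p$ and $H=\bar c'x'$. Equation (3.1) gives $H=pB\tanh(BH)$ and $B\ge(\bar c/p)^{p/k}$. Hence Lemma 7.1 applies if $c_0(p)$ is large enough.

Fix $J$, and for $g\in\mathcal G_J$ let

$$f(t)=\tfrac12\lambda't^2-\sigma n^{-1/2}g(t/h'). \tag{6.3}$$

Uniformly in $g$ we have $f''=\lambda'+o(1)$. Since $g$ is linear near $0$, the minimizer is, for large $n$,

$$\vartheta=\frac{\sigma\theta(g)}{\lambda'h'\sqrt n}=\frac{c\psi_n}{H}\,\theta(g)=o(h').$$

The difference $f(t)-f(\vartheta)-\lambda'(t-\vartheta)^2/2$ vanishes when $|t|/h'$ is below a fixed positive number. Elsewhere its modulus is at most
$$\sigma n^{-1/2}B|t/h'|^p=L'|t|^p\le L|t-\vartheta|^p.$$
So $f\in\mathcal F$ for large $n$.

Subtract an observation at $t$ from $\lambda't^2/2$ and divide by $\sigma\sqrt n$. The result has the law $N(g(t/h')/n,1/n)$, which is that of an increment of (7.1) over a time interval of length $1/n$. Every procedure therefore yields a strategy with $\hat\theta=H\vartheta_n/(c\psi_n)$ and the same error probability. Apply (7.2), and let $n\to\infty$, then $J\to\infty$, and then $(\lambda',L')\to(\lambda,L)$. This proves (a).

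If $(\lambda',L')$ is close to $(\lambda,L)$ and $n$ is large, a misplaced point satisfies $\big||t|/h'-1\big|>\varepsilon/2$. Under the hypothesis of (b), the infimum in (7.2) is then at least $\varepsilon\min\{\varepsilon^2/4,B^{-20}\}$. This term survives the passage to the limit. ∎

*Proof of Theorem* 4.1. *First step: Existence of a best design.* The rescaling $(u,v)\mapsto(tu,v/t)$ preserves designs and $K$. The minimum of $\sum|v_j|(1+u_j^p)$ over all rescalings is a constant times $K^{1/p}$, so it suffices to minimize this sum. As in Elfving [6], its infimum is the gauge of the first unit vector with respect to the convex hull of the points
$$\pm\big(u^i/(1+u^p)\big)_{i=1,3,\dots,l},\qquad 0\le u\le\infty.$$
These points span the space and form a compact set. Their convex hull is therefore compact, and the infimum is attained.

*Second step: Reduction to a normal mixture.* Let $U=\vartheta_0-\vartheta$ and $A=f''(\vartheta)$. The proof of Proposition 3.1 gives $U=O_P(\psi_n\log n)$, and (B) then gives $\hat A-A=O_P(n^{-1/8})$. Both bounds are uniform in $f$. Consequently

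$$\vartheta_n-\vartheta=-\frac{s_nQ}{\hat A}+o_P(\psi_n),\qquad Q=\frac{T_1+T_2}2+\gamma-\frac{P'(U)}{s_n}.$$

Since $\hat A\ge\lambda$, it suffices to bound $P[\,|Q|>H]$. We condition on the pilot phase and use $U=o_P(h)$. Terms that vanish as $n\to\infty$, for fixed $M$ and $\eta$, are omitted from means, variances, and the threshold. This is permitted because the normal probabilities below are uniformly continuous in these quantities.

In a batch of size $\tau$ and scale $t$, the mean of $T$ differs from $P'(U)/s_n$ by at most $Bt^k$, and $\operatorname{Var}T=1/(\tau t^2)$. In $S$ the design removes all odd powers below $l$, so the contribution of $P$ does not depend on $t$. The remainder contributes at most $C_1t^{p-l}$, and $\operatorname{Var}S=C_2^2/(\tau t^{2l})$. It follows that

$$D=\delta+G,\qquad G\sim N(0,1),\qquad|\delta|\le1,\qquad\operatorname{Cov}(T_1/2,G)=\varepsilon.$$

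Given $G$, the variable $Q$ is normal with mean and variance

$$\frac{b_1+b_2}2+\gamma+\varepsilon G,\qquad\frac{1+(1+\xi)^{-2}}{2(1-\tau_0)}-\varepsilon^2.$$

Here $b_1$ is a constant with $|b_1|\le B$, while $b_2$ may depend on $G$ and satisfies $|b_2|\le B(1+\xi)^k$. As $M\to\infty$ we have $\varepsilon\asymp M^{l-p}$. Since $2p/(p-l)\ge2+l\ge5$, we get $\tau_0=O(\varepsilon^5)$.

Let $\mathcal R(\mu,v)=P[\,|N(\mu,v)|>H]$. This function increases with $|\mu|$, has bounded derivatives for $v$ near $1$, and satisfies $\partial_v\mathcal R=\frac12\partial_\mu^2\mathcal R$ and $\mathcal R(B,1)=V(K_p)$.

If $|b_1|\le B/2$, the error probability is at most $\mathcal R(3B/4,1)+O(\varepsilon)$, which is sufficient. Otherwise let $s=\operatorname{sgn}b_1$. The event $|\gamma+\varepsilon G|>B/4$ has probability $O(\varepsilon^5)$, so

$$P[\,|Q|>H]\le E\,\mathcal R\Big(B\tfrac{1+(1+\xi)^k}2+s\gamma+s\varepsilon G,\ \tfrac{1+(1+\xi)^{-2}}2-\varepsilon^2\Big)+O(\varepsilon^5). \tag{6.4}$$

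*Third step: Expansion.* For $\xi=\gamma=0$ the expectation in (6.4) equals $\mathcal R(B,1)$. Put $\mathcal J=\partial_\mu\mathcal R$ and $\mathcal H=\frac12(kB\mathcal J-\partial_\mu\mathcal J)$. By Taylor's formula the right-hand side of (6.4) is

$$V(K_p)+E\big[(\xi\mathcal H+s\gamma\mathcal J)(B+s\varepsilon G,1-\varepsilon^2)\big]+O(\eta^2\varepsilon^4+\varepsilon^5). \tag{6.5}$$

We have $\mathcal J(\mu,1)=2\varphi(H)e^{\ell(\mu)}$, and (3.1) says that $\ell'(B)=kB$. Let primes denote derivatives in $\mu$. At the point $(B,1)$,

$$\mathcal H=0,\qquad\mathcal H'=-\tfrac12\mathcal J\ell'',\qquad\mathcal H''=-\mathcal J'\ell''-\tfrac12\mathcal J\ell'''.$$

Since $\partial_v\mathcal H=\frac12\mathcal H''$, the expectation in (6.5) equals

$$E\Big[\xi\big(s\varepsilon G\mathcal H'+\tfrac12\varepsilon^2(G^2-1)\mathcal H''\big)+\gamma\big(s\mathcal J+\varepsilon G\mathcal J'\big)\Big]+O(\varepsilon^5).$$

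Gaussian integration by parts gives $E[G\cos D]=-E\sin D$ and
$$E[G\sin D]=-E[(G^2-1)\cos D]=e^{-1/2}\cos\delta.$$
The two terms containing $s$ cancel, and the others add up to

$$-\tfrac14\eta\varepsilon^4\,\mathcal J(B,1)\,\ell'''(B)\,e^{-1/2}\cos\delta.$$

Now $\ell'''(B)=2H^3\cosh(HB)/\sinh^3(HB)>0$ and $\cos\delta\ge\cos1$. Choose $\eta$ small and then $M$ large. Then (6.5) stays below $V(K_p)$ by an amount that does not depend on $f$. ∎

*Proof of relation* (5.1). For the upper bound take $x=b^{1/p}$ in $V(1,x)$. For the lower bound use (6.3) with any $x'$ such that $px'^k>\bar c'$, and with the two functions $g=\pm e$ of section 7. Their slopes $\pm pB$ exceed $H$ in modulus, so an estimate yields a test between them. After the channel (7.5) is added, the log-likelihood ratio has the law $N(\pm2k^2B^2,4k^2B^2)$ for every control. Hence one of the two error probabilities is at least $\Phi(-kB)$. Let $x'\downarrow(\bar c'/p)^{1/k}$ and $(\lambda',L')\to(\lambda,L)$. ∎

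## 7. Appendix: An exact lower bound for a controlled Gaussian experiment.

Let $W$ be a standard Brownian motion and consider

$$dY_t=g(x_t)\,dt+dW_t,\qquad0\le t\le1. \tag{7.1}$$

A *strategy* consists of a real control $x_t$ and a final estimate $\hat\theta$ of $\theta(g)=g'(0)$. The control is constant on the intervals of some finite partition and is chosen from the past. Independent randomization is allowed. Symbols introduced below are local to this section.

**LEMMA 7.1.** *Let $2<p\le3$. There is a number $B_0(p)$ such that for $B\ge B_0(p)$ and the positive root $H$ of $H=pB\tanh(BH)$ there are families $\mathcal G_J$, $J\ge2$, of odd $C^\infty$ functions, and numbers $\varepsilon_J\to0$, with the following properties.*

(a) *Each $g\in\mathcal G_J$ is linear on a fixed neighborhood of $0$ and satisfies $|g(x)-\theta(g)x|\le B|x|^p$. Both $\theta(g)$ and $g''$ are bounded uniformly over $\mathcal G_J$.*

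(b) *With $V=\Phi(B-H)+\Phi(-B-H)$, every strategy satisfies*

$$\begin{aligned}\sup_{g\in\mathcal G_J}P_g\big[|\hat\theta-\theta(g)|>H\big]\ge{}&V-\varepsilon_J\\&+B^{-3}\varphi(kB)\inf_{g\in\mathcal G_J}E_g\Big[B^{-20}\wedge\int_0^1\big(1\wedge(|x_t|-1)^2\big)dt\Big].\end{aligned} \tag{7.2}$$

*Proof.* Constants $C$ depend only on $p$, and $B$ is taken large in terms of $p$. Put

$$m=kB,\qquad\beta_1=pB-H,\qquad\beta_2=pB+H,\qquad\delta=B^{-3},\qquad\eta=B^{-20}.$$

The equation for $H$ is equivalent to

$$\beta_1\varphi(\beta_1-m)=\beta_2\varphi(\beta_2-m)=:\kappa. \tag{7.3}$$

Since $H/(pB)\to1$ as $B\to\infty$, we have $0<\beta_1<m$ and $\kappa\le CB\varphi(pB)$. In particular, $\kappa/\varphi(m)$ is exponentially small in $B^2$.

*First step: The functions.* Fix an odd $C^\infty$ function $e_0$ that equals $px$ near $0$, equals $px-x^p$ near $1$, and vanishes for $x\ge3$. We also require, for $x\ge0$,
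$$(px-x^p)_+\le e_0(x)\le px,\qquad e_0(x)<k\quad(x\ne1).$$
It is obtained by modifying $(px-x^p)_+$ near the two ends of its support. Let $e=Be_0$ and $\tilde e=(m^2-e^2)^{1/2}$. Then $e(1)=m$, and for $x\ge0$

$$C^{-1}\big(1\wedge(x-1)^2\big)\le\tilde e(x)^2/m^2\le C\big(1\wedge(x-1)^2\big). \tag{7.4}$$

Define
$$\rho_i=2^iB,\qquad R_i=\rho_i^k,\qquad r_i=\rho_i^{(3k+1)/4}.$$
Since $k>1$, we have $\sum_{i\ge1}1/r_i\le1/B$, and $R_i/r_i=\rho_i^{(k-1)/4}$ grows geometrically.

Take a smooth partition of unity $\chi_0,\dots,\chi_J$ on $[0,\infty)$. Let $\chi_0$ be supported in $[0,\rho_1]$, $\chi_J$ in $[\rho_{J-1},\infty)$, and the other $\chi_i$ in $[\rho_{i-1},\rho_{i+1}]$. For $w\in\mathbb R$, $s=\pm1$, and $Z\in\mathbb R^{J-1}$ put $\omega_i=w+Z_i$ and

$$g(x)=-se(x)+x\Big(\chi_0(|x|)\,w+\sum_{i=1}^{J-1}\chi_i(|x|)\,\omega_i\Big),\qquad\theta(g)=w-spB.$$

The family $\mathcal G_J$ is defined by $|w|\le R_J$ and $|Z_i|\le R_i$. For $0\le x\le B$ we have $|g(x)-\theta x|=pBx-e(x)\le Bx^p$. For $x\ge B$ we have $|g(x)-\theta x|\le pBx+x(2x)^k\le Bx^p$. All the functions vanish beyond $\rho_J$, and (a) follows.

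*Second step: A larger experiment and a stopped strategy.* We may assume that $0\le x_t\le2B$ and that the strategy observes

$$dY^0=(wx_t-se(x_t))\,dt+dW^0,\qquad dY^i=\rho_{i+1}\omega_i1_{[x_t\ge B]}\,dt+dW^i\quad(1\le i<J),$$

with independent Brownian motions. Indeed, to simulate (7.1) at $x\ge0$, use the control $x\wedge2B$ and form
$$\chi_0(x)\,dY^0+\sum_{i=1}^{J-1}\chi_i(x)\,x\rho_{i+1}^{-1}\,dY^i.$$
This has drift $g(x)$ and noise variance at most $1$, so independent noise can be added. Negative $x$ are handled by oddness.

For the analysis we add a further channel, which the strategy does not see:

$$dY'=-s\tilde e(x_t)\,dt+dW'. \tag{7.5}$$

Let $\zeta=s(w-\hat\theta)$ and $\mathcal A=(0,\beta_1)\cup(\beta_2,\infty)$. The error event is $[\zeta\le0]\cup[\zeta\in\mathcal A]$.

Let $\tau$ be the first time at which $\int_0^t(x_u-1)^2du$ reaches $\eta$, with $\tau=\infty$ if there is none. On $[\tau<1]$ we modify the strategy: it uses $x_t=1$ after $\tau$ and returns
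$$\hat\theta=\int_0^1e(x_t)\,dY^0\Big/\int_0^1x_te(x_t)\,dt.$$
For fixed $(w,Z)$ and uniformly distributed $s$, we claim that

$$P[\text{the original strategy errs}]\ge P[\zeta\le0]+P[\tau\ge1,\ \zeta\in\mathcal A], \tag{7.6}$$

where the right-hand side refers to the modified strategy.

To see this, regard $\operatorname{sgn}(w-\hat\theta)$ as a test for $s$. Suppose that $Y'$ is also supplied after time $\tau$. Because $e^2+\tilde e^2=m^2$, the remaining increment of the log-likelihood ratio is conditionally $N(2sm^2(1-\tau),4m^2(1-\tau))$ for every control. So all continuations have the same conditional Bayes error. The continuation $x_t=1$ attains it without $Y'$, and its Bayes test is $\operatorname{sgn}(w-\hat\theta)$ with the modified $\hat\theta$. Ties have probability zero. This proves (7.6), and from now on we use the modified strategy.

*Third step: Prior and posterior.* All time integrals below are over $[0,1]$. Define

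$$T=\int(x_t-1)^2dt,\qquad I=\int x_t^2dt,\qquad Q=\frac1m\int x_te(x_t)\,dt.$$

Then $T\le\eta$ and $|I-1|+|Q-1|\le C\sqrt T$. Define further

$$y=\frac1{mQ}\Big(\int e(x_t)\,dY^0+\int\tilde e(x_t)\,dY'\Big),\qquad\Gamma=\hat\theta-y,\qquad\Delta=\int x_t\,dY^0-Iy.$$

These are functions of the *data*, by which we mean all channels, including $Y'$, and the randomization. Let

$$z=w-y,\qquad M=\int x_t\,dW^0,\qquad N=\frac1m\Big(\int e(x_t)\,dW^0+\int\tilde e(x_t)\,dW'\Big).$$

By Lévy's theorem $N$ is standard normal for all parameter values. Substitution gives

$$\zeta=s(z-\Gamma),\qquad\zeta^\circ:=sQz=m-sN,\qquad M=\Delta+smQ-Iz. \tag{7.7}$$

In particular, $P[\zeta^\circ\le0]+P[\zeta^\circ\in\mathcal A]=V$ for all parameter values.

Let $s,Z_1,\dots,Z_{J-1},w$ be independent. Let $s$ be uniform, and let the others have densities $\pi_1,\dots,\pi_J$, where $\pi_i(t)\propto1/\cosh(t/r_i)$. Write $\pi(Z)=\prod_{i<J}\pi_i(Z_i)$. The joint law of parameters and data is $\bar P$, with expectation $\bar E$.

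Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Put $\Xi(Z)=\prod_{i<J}\chi(Z_i/R_i)$. By (7.6),

$$\bar E\big[\Xi\,(1_{[\text{the original strategy errs}]}-V)\big]\ge E_1+E_2, \tag{7.8}$$

where

$$E_1=\bar E\big[\Xi\,(1_{[\zeta\le0]}-1_{[\zeta^\circ\le0]})\big],\qquad E_2=\bar E\big[\Xi\,(1_{[\tau\ge1]}1_{\mathcal A}(\zeta)-1_{\mathcal A}(\zeta^\circ))\big].$$

Let $\mathcal S$ be the $\sigma$-field generated by the data and $\omega$. By Girsanov's formula the conditional density of $(z,s)$ given $\mathcal S$ is $q(z,s)\bar F(z)/S$. Here $q$ is the probability density on $\mathbb R\times\{\pm1\}$ with

$$q(z,s)\propto\exp\big(-Iz^2/2+(\Delta+smQ)z\big),$$

$S$ is the normalizing constant, and, with $\mathbf 1=(1,\dots,1)$,

$$\bar F(z)=\pi_J(y+z)\,\pi\big(\omega-(y+z)\mathbf 1\big).$$

We also put $F(z)=\bar F(z)\,\Xi(\omega-(y+z)\mathbf 1)$. Since $\sum1/r_i\le1/B$,

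$$|\bar F'|\le\bar F/B,\qquad F+|F'|+|F''|\le C\bar F. \tag{7.9}$$

On the event $\Omega_0=[\,|\Delta|\le\delta]$, the ratio $q(z,s)/\varphi(z-sm)$ lies between $1/C$ and $C$ for $|z|\le2m$. Moreover, $q$ is a mixture of normal laws with means $O(B)$ and variance $1/I$. With (7.9) this gives, on $\Omega_0$,

$$C^{-1}\le S/\bar F(0)\le C,\qquad\bar P[\,|z|\le2m\mid\mathcal S]\ge C^{-1}. \tag{7.10}$$

*Fourth step: The deviation from the central difference rule.* Put

$$D=T+\Gamma^2\wedge\delta^2\le1,\qquad d=\bar ED.$$

We shall bound $E_1$ from below by a multiple of $d$, and show that $E_2$ can take away only a much smaller multiple. Three groups of estimates are needed.

(i) Condition on everything except $W'$. Then $\Gamma$ is normal. By (7.4) and $x_t\le2B$, its variance lies between $T/(CB^2)$ and $\delta^2$. A normal variable exceeds its standard deviation in modulus with probability at least $2\Phi(-1)$. Therefore

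$$\bar E[\Gamma^2\wedge\delta^2]\ge d/(CB^2). \tag{7.11}$$

(ii) From (7.7),
$$\Delta=sm(I/Q-Q)+(1-I/Q)M+(I/Q)(M-N),$$
so that $|\Delta|\le C(B+|M|)\sqrt T+2|M-N|$. By (7.7) and (7.9), the density of $M$ given $\mathcal S$ and $s$ is at most $Ce^{-u^2/4}$ at the point $u$. By (7.4), $M-N$ is the terminal value of a continuous martingale with quadratic variation
$$\int\big\{(x_t-1)^2+2x_t(1-e(x_t)/m)\big\}dt\le CT.$$
These facts imply

$$\bar E\Delta^2\le CB^2d,\qquad\bar P(\Omega_0^c)\le e^{-B^3}d. \tag{7.12}$$

The first bound is immediate. For the second, note that $CB\sqrt T<\delta/3$. The conditional probability of $C|M|\sqrt T>\delta/3$ is at most $C\exp(-\delta^2/(CT))\le Te^{-B^{13}}$. By Doob's inequality the martingale reaches modulus $\delta/12$ with probability at most $CB^6\bar ET$. Given this, it moves a further $\delta/12$ with probability at most $2\exp(-\delta^2/(C\eta))\le e^{-B^{13}}$.

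(iii) Let $P$ and $P'$ be the laws of the data for two parameter values that differ only in having $Z_i$ and $Z_i'$. Bounding the squared Hellinger distance by the Kullback–Leibler divergence gives

$$\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2\le\tfrac12\rho_{i+1}^2(Z_i-Z_i')^2\,E\int1_{[x_t\ge B]}dt\le\rho_i^2(Z_i-Z_i')^2ED.$$

Since $D\le1$, it follows that

$$E'D\le2\big(1+\rho_i^2(Z_i-Z_i')^2\big)ED. \tag{7.13}$$

By the Cauchy–Schwarz inequality, every function $X$ of the data with $X^2\le D$ satisfies

$$|EX-E'X|\le2\rho_i|Z_i-Z_i'|\,(ED+E'D). \tag{7.14}$$

Use (7.13) to compare an arbitrary value of the $i$th coordinate with the values in $[-r_i,r_i]$, which have $\pi_i$-mass above $1/2$. The factor lost is polynomial in $\rho_i$ and that coordinate, whereas $\pi_i$ decays exponentially on the scale $r_i=R_i\rho_i^{-(k-1)/4}$. Hence

$$\bar E\big[\,|Z_i|\,1_{[|Z_i|>R_i/4]}\,D\big]\le\rho_i^{-10}d,\qquad\bar E\big[\,|Z_i|D\big]\le R_id. \tag{7.15}$$

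*Fifth step: The term $E_1$.* By (7.7), the conditional expectation of its integrand given $\mathcal S$ is

$$\frac1S\int_{0\wedge\Gamma}^{0\vee\Gamma}|q(z,1)-q(z,-1)|\,F(z)\,dz\ge0.$$

Let $\Omega_1=[\,|\omega_i-y|\le R_i/3\text{ for all }i<J]$. On $\Omega_0\cap\Omega_1$ and for $|z|\le\delta$, we have $F(z)=\bar F(z)$ and $|q(z,1)-q(z,-1)|\ge\varphi(m)|z|/C$. On this event the conditional expectation is therefore at least $\varphi(m)(\Gamma^2\wedge\delta^2)/C$.

On $\Omega_1^c\cap[\,|z|\le2m]$, some $|Z_i|=|\omega_i-y-z|$ exceeds $R_i/4$. By (7.10) and (7.15), $\bar E[D1_{\Omega_0\setminus\Omega_1}]\le CB^{-10}d$. Together with (7.11) and (7.12), this yields

$$E_1\ge\varphi(m)\,d/(CB^2). \tag{7.16}$$

*Sixth step: Expansion of $E_2$.* Let $\Omega_2=\Omega_0\cap[\tau\ge1,\ |\Gamma|\le\delta]$. On $\Omega_2$ the conditional expectation of the integrand of $E_2$ is $\Theta/S$, where

$$\Theta=\sum_{s=\pm1}\int_{\mathcal A}\Big\{q(\Gamma+st,s)F(\Gamma+st)-\frac1Q\,q\Big(\frac{st}Q,s\Big)F\Big(\frac{st}Q\Big)\Big\}dt.$$

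Keep the function $F$ fixed, and let $(\Gamma,Q,I,\Delta)$ vary in the cube with center $(0,1,1,0)$ and half-side $\delta$. By (7.9), each of the two terms in braces, and each of its partial derivatives of order at most two, is bounded by

$$C\bar F(0)\,(B+t)^4\,\varphi(t-m)\exp\big(C\delta(B+t)^2+2t/B\big).$$

The integral of this bound over $\mathcal A$ is at most $C\kappa B^4\bar F(0)$. On $(0,\beta_1)$ this follows from $\varphi(t-m)\le\kappa/\beta_1$. On $(\beta_2,\infty)$ it follows from (7.3), because the logarithmic derivative of the bound is at most $-1$.

On $\Omega_0\setminus\Omega_2$ we have $D\ge\eta$. Dropping the positive part of the integrand, we see that this event contributes at least $-C\kappa B^{24}d$ to $E_2$. The event $\Omega_0^c$ contributes at least $-e^{-B^3}d$.

Since $\Theta=0$ whenever $\Gamma=0$ and $Q=1$, Taylor's formula gives, on $\Omega_2$,

$$|\Theta-\Gamma\Theta_1-(Q-1)\Theta_2|\le C\kappa B^4\bar F(0)\,(D+\Delta^2).$$

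By (7.10) and (7.12), this remainder changes $E_2$ by at most $C\kappa B^6d$. With $f_s(t)=\frac12\varphi(t-m)F(st)$, the coefficients are
$$\Theta_1=\sum_ss\int_{\mathcal A}f_s'(t)\,dt,\qquad\Theta_2=\sum_s\int_{\mathcal A}(tf_s(t))'\,dt.$$
Relation (7.3) turns them into

$$\Theta_1=\frac\kappa2\Big\{\frac{F(\beta_1)-F(-\beta_1)}{\beta_1}-\frac{F(\beta_2)-F(-\beta_2)}{\beta_2}\Big\},$$
$$\Theta_2=\frac\kappa2\big\{F(\beta_1)+F(-\beta_1)-F(\beta_2)-F(-\beta_2)\big\}.$$

Both vanish for affine $F$. Each is therefore $\kappa$ times the integral of $F''$ against a nonrandom kernel on $[-\beta_2,\beta_2]$ with $L^1$ norm at most $CB^2$.

*Seventh step: Summation over the scales.* Let $G$ be $\Gamma1_{\Omega_2}$ or $(Q-1)1_{\Omega_2}$, and let $|v|\le\beta_2$. We claim that

$$\big|\bar E[G\,F''(v)/S]\big|\le Cd+CB/r_J. \tag{7.17}$$

A direct estimate would give only $C\sqrt d$, so cancellation is needed.

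Let $q_*$ be the $q$-probability of $|z|\le2m$, and put $X=G1_{[|z|\le2m]}/q_*$ and $u=z-v$. For fixed $w$, both $X$ and $u$ are functions of the data. We have $X^2\le CD$, and $|u|\le CB$ whenever $X\ne0$. Since $\bar E[1_{[|z|\le2m]}/\bar F(z)\mid\mathcal S]=q_*/S$, the expectation in (7.17) equals $\bar E[XF''(v)/\bar F(z)]$.

Now $\bar F(z)=\pi_J(w)\pi(Z)$ and $F(v)=\pi_J(w-u)\,(\pi\Xi)(Z+u\mathbf 1)$. For $|u|\le CB$ this gives

$$\frac{F''(v)}{\bar F(z)}=\sum_{i,j<J}H_{ij}(Z,u)+O(B/r_J),\qquad H_{ij}(Z,u)=\frac{\partial_i\partial_j(\pi\Xi)(Z+u\mathbf 1)}{\pi(Z)},$$

with $|H_{ij}|\le C/(r_ir_j)$. By symmetry we may take $i\le j$. For every fixed $u$,
$$\int H_{ij}(Z,u)\,\pi_i(Z_i)\,dZ_i=0.$$

Suppose that the data are generated with an independent copy $Z_i'$ in place of $Z_i$, while $H_{ij}$ is still evaluated at $Z$. By Fubini's theorem the expectation of $XH_{ij}(Z,u)$ is then zero. Subtracting this expectation and applying (7.14) and (7.15), we find

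$$\big|\bar E[XH_{ij}(Z,u)]\big|\le C\,\frac{\rho_iR_i}{r_ir_j}\,d.$$

Finally,

$$\sum_{i\le j}\frac{\rho_iR_i}{r_ir_j}\le C\sum_j\rho_j^{-(k-1)/2}\le C,$$

uniformly in $J$, because $k>1$. This proves (7.17). Together with the sixth step it gives

$$E_2\ge-\big(C\kappa B^{24}+e^{-B^3}\big)d-C\kappa B^3/r_J. \tag{7.18}$$

*Eighth step: Conclusion.* Since $\kappa/\varphi(m)$ is exponentially small, (7.16) and (7.18) imply, for large $B$,

$$E_1+E_2\ge2B^{-3}\varphi(m)\,d-C/r_J.$$

Write the left-hand side of (7.2) as $V+\Sigma$. The left-hand side of (7.8) is then at most $\mu\Sigma+\bar P[\,|w|>R_J]$, where $\mu=\bar E[\Xi1_{[|w|\le R_J]}]\in[\frac12,1]$. Therefore

$$\Sigma\ge2B^{-3}\varphi(m)\,d-\varepsilon_J,\qquad\varepsilon_J=2\bar P[\,|w|>R_J]+C/r_J\to0.$$

The prior gives mass at least $1/2$ to $\mathcal G_J$, so $d\ge\frac12\inf_gE_gT$. By the definition of $\tau$, the variable $T$ is at least the expression in square brackets on the right of (7.2), evaluated for the original control. This proves (b). ∎
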